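\documentclass[acmsmall,nonacm]{acmart}
\setcopyright{none}
\renewcommand\footnotetextcopyrightpermission[1]{}
\usepackage{booktabs}
\usepackage{xspace}

\newcommand\allGather{\textup{\texttt{allgather}}\xspace}
\newcommand\allToAll{\textup{\texttt{alltoall}}\xspace}
\newcommand\dynSlice{\textup{\texttt{dynslice}}\xspace}
\newcommand\allPermute{\textup{\texttt{allpermute}}\xspace}
\newcommand\sem[1]{\mathcal{T}[\![#1]\!]}
\newcommand\asg[2]{\langle #1,\sem{#2}\rangle}
\newcommand\cost{\mathit{cost}}
\newcommand\ltype{\mathit{localtype}}
\newcommand\lsize{\mathit{localsize}}

\begin{document}

\title{Near optimality of array redistribution through sub-tiles of constant size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distributed array can be moved from one partitioning to another by a sequence of collective operations.
For meshes whose axes have prime sizes, and with cost measured by data volume, Rink, Paszke, Vytiniotis and Schmid showed that a memory-efficient normal form is optimal up to one final permutation.
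Their proof repeatedly rewrites adjacent operations, with a case for each way in which the two can interact.
We give a short, self-contained proof in the same model that uses no rewriting.
It follows a sub-tile of constant size through the given sequence, which produces the normal form in one pass, and it compares costs by two telescoping sums.
The proof extends to collectives that act at once on any set of axes of one array dimension.
\end{abstract}

\maketitle

\section{Introduction}

Large deep learning models are stored in arrays that are cut into tiles and spread over many devices.
Different stages of a computation call for different tilings, so the arrays have to be \emph{redistributed} in between.
A good redistribution transfers little data, and it never asks a device to hold a tile that is larger than both its input and its output tile.

Rink, Paszke, Vytiniotis and Schmid~\cite{rpvs} proved that these two goals are almost compatible.
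They work with four collectives on a mesh whose axes have prime sizes, and they charge for the volume of data transferred.
Their Near Optimality Theorem~\cite[Theorem~6.7]{rpvs} says that a cheapest redistribution can be replaced by one that first slices, then exchanges tiles of a fixed size, and then gathers.
The price is at most one extra permutation of the output tiles.
The heart of their proof is a system of rules for rewriting two adjacent operations.
Each rule has to be shown valid and checked against the cost model, and the rules are applied until a fixed point is reached.

We keep their model and construct the normal form directly.
Our contributions are the following.
\begin{itemize}
  \item We show that a \emph{sub-tile} whose size divides every tile size in a sequence can follow that sequence with at most one \allToAll per step. (Section~\ref{sec:subtiles})
  \item We deduce the Near Optimality Theorem, with its original hypotheses and bound, from this fact and two telescoping sums. (Section~\ref{sec:flatten})
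  \item We prove the version for collectives on several axes of one dimension, which is stated without proof in~\cite[Section~7.1]{rpvs}. (Section~\ref{sec:multi})
\end{itemize}
No lemma of~\cite{rpvs} is assumed.
The main text outlines the proofs, and Appendix~\ref{app:proofs} gives them in full.

\section{Background and motivation}
\label{sec:background}

Three of the four collectives change the shape of the tiles.
A \dynSlice shrinks one side, an \allGather enlarges one side, and an \allToAll shrinks one side and enlarges another by the same factor.
The fourth, \allPermute, reassigns whole tiles to devices.
Slicing is free, and every other operation costs the size of the tile it produces.

\begin{example}[Following a sub-tile]
\label{ex:follow}
Take a $12\times12$ array on $24$ devices, to be redistributed from $3\times2$ tiles to $2\times3$ tiles.
A wasteful solution gathers twice and then slices twice, at cost $12+36$.
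\begin{center}
\begin{tabular}{lccccc}
\toprule
         & start      & \allGather & \allGather & \dynSlice  & \dynSlice  \\
\midrule
tile     & $3\times2$ & $6\times2$ & $6\times6$ & $2\times6$ & $2\times3$ \\
sub-tile & $3\times2$ & $3\times2$ & $3\times2$ & $1\times6$ & $2\times3$ \\
\bottomrule
\end{tabular}
\end{center}
The bottom row tracks a shape of size $6$ whose sides divide those of the current tile.
It changes only when it no longer fits, and then one prime factor moves to a side that has room for it.
The bottom row is therefore a redistribution in its own right.
It consists of two \allToAll operations, costs $6+6$, and has the same tile shapes as the solution in~\cite[Example~3.1]{rpvs}.
\end{example}

The example suggests the rule on which our proof rests.
\begin{quote}
\textbf{Principle.}
\emph{Slice down to the greatest common divisor of all tile sizes in the given sequence, follow the sequence at that size, and gather only at the end.}
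\end{quote}

\section{Formal semantics and cost of collectives}
\label{sec:model}

The definitions in this section come from~\cite[Sections~4 and~6]{rpvs}.

\subsection{Distributed types}
Fix a set $D$ of $N$ devices and the shape $g=(g_1,\dots,g_r)$ of the global array.
A \emph{mesh} $H$ is a finite set of \emph{axes} $x$, whose sizes $k_x$ are primes with product $N$.
We identify $H$ with its set of points $u=(u_x)_x$, where $0\le u_x<k_x$.

A \emph{type} $\tau=[c_1\{\overline{x}_1\}g_1,\dots,c_r\{\overline{x}_r\}g_r]$ gives each dimension $i$ a list $\overline{x}_i$ of axes and a positive integer $c_i$ with $c_i\prod_{x\in\overline{x}_i}k_x=g_i$.
No axis occurs twice in a type.
An axis that does not occur is \emph{unused}.
We put $\ltype(\tau)=(c_1,\dots,c_r)$ and $\lsize(\tau)=c_1\cdots c_r$.

The \emph{base offset map} $\sem{\tau}\colon H\to\mathbb{N}^r$ says where the tile held at each mesh point begins.
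If $\overline{x}_i=y_1,\dots,y_m$, then its $i$th component is
\[
  c_i\,\bigl(u_{y_1}+k_{y_1}u_{y_2}+\dots+k_{y_1}\cdots k_{y_{m-1}}u_{y_m}\bigr).
\]
A \emph{device assignment} $\langle\phi,\beta\rangle$ consists of a bijection $\phi\colon H\to D$ and a map $\beta\colon H\to\mathbb{N}^r$.
Device $d$ holds the tile at offset $\beta(\phi^{-1}(d))$.

\subsection{Collective operations}
The first three collectives are transitions $\asg{\phi}{\tau}\Rightarrow\asg{\phi'}{\tau'}$.
\begin{itemize}
  \item \dynSlice takes an unused axis $x$ and a dimension $j$ with $k_x\mid c_j$.
  It puts $x$ at the front of $\overline{x}_j$ and divides $c_j$ by $k_x$.
  Here $\phi'=\phi$.
  \item \allGather removes an axis $x$ from any position in a list $\overline{x}_i$ and multiplies $c_i$ by $k_x$.
  Writing $\tau^\circ$ for $\tau$ with $x$ moved to the front of $\overline{x}_i$, it requires
  \begin{equation}
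    \sem{\tau^\circ}\circ\phi'^{-1}=\sem{\tau}\circ\phi^{-1}.
    \label{eq:relabel}
  \end{equation}
  \item \allToAll acts like \allGather, again subject to~\eqref{eq:relabel}.
  In addition it puts $x$ at the front of a list $\overline{x}_j$, where $j\ne i$ and $k_x\mid c_j$, and divides $c_j$ by $k_x$.
  \item \allPermute is any transition $\langle\phi,\beta\rangle\Rightarrow\langle\phi',\beta'\rangle$ such that $\beta'\circ\phi'^{-1}=\beta\circ\phi^{-1}\circ\pi$ for a bijection $\pi$ of $D$.
  It keeps the shape of the tiles, and it may change the mesh.
\end{itemize}

A \dynSlice has cost $0$.
Every other transition costs the size of the resulting tile, and costs add up along a sequence.

\begin{definition}
A sequence is in \emph{normal form} if it consists of \dynSlice operations, followed by \allToAll and \allPermute operations, followed by \allGather operations.
Any of the three parts may be empty.
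\end{definition}

Along a normal form the tile size falls, stays level and then rises.
So it never exceeds the larger of its two end values, and a further \allPermute does not affect this bound.

\section{Collectives on tile shapes}
\label{sec:shapes}

Costs depend only on the shapes of tiles, so we dispose of axes and devices first.
A \emph{shape} is a vector $c$ of $r$ positive integers, and its \emph{size} is $|c|=c_1\cdots c_r$.
We write $e\preceq c$, and call $e$ a \emph{sub-tile} of $c$, if $e_i\mid c_i$ for all $i$.
This relates shapes only and says nothing about which device holds which data.

\begin{definition}
A shape $c$ is \emph{admissible} if $c\preceq g$ and $|g|$ divides $N|c|$.
A \emph{step} $c\to c'$ joins two admissible shapes and has one of three labels.
For some prime $p$, its \emph{factor},
\begin{itemize}
  \item a \dynSlice divides one entry by $p$;
  \item an \allGather multiplies one entry by $p$;
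  \item an \allToAll divides one entry by $p$ and multiplies another by $p$.
\end{itemize}
A \dynSlice costs $0$ and the other steps cost $|c'|$.
A \emph{path} is a sequence of consecutive steps.
\end{definition}

The shape $c=\ltype(\tau)$ of a type is admissible, because $N|c|/|g|$ is the product of the sizes of the unused axes.

\begin{lemma}[Shape Lemma]
\label{lem:shape}
Let $\tau_1,\tau_2$ be types over $H$ and let $\phi\colon H\to D$ be a bijection.
\begin{enumerate}
  \item[(a)] For every sequence $\asg{\phi}{\tau_1}\Rightarrow^*\asg{\phi}{\tau_2}$ there is a path from $\ltype(\tau_1)$ to $\ltype(\tau_2)$ of no greater cost.
  \item[(b)] For every path from $\ltype(\tau_1)$ to $\ltype(\tau_2)$ there is a sequence $\asg{\phi}{\tau_1}\Rightarrow^*\asg{\phi}{\tau_2}$ that has the same labels and costs, apart from one additional \allPermute at the end.
\end{enumerate}
\end{lemma}

This lemma takes the place of lifting and lowering in~\cite[Section~6]{rpvs}, and its idea is due to that paper.
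Part~(a) deletes the permutations.
Part~(b) holds because admissibility always leaves an axis of the required size available.

\section{Normal forms from sub-tiles}
\label{sec:normal}

\subsection{Following one step}
\label{sec:subtiles}

\begin{lemma}[Sub-tile Lemma]
\label{lem:subtile}
Let $c\to c'$ be a step, and let $e\preceq c$ be an admissible shape whose size divides $|c'|$.
Then either $e\preceq c'$, or there is an \allToAll step $e\to e'$ with $e'\preceq c'$.
\end{lemma}

If $e$ stops fitting, then one of its entries has a single prime factor too many.
Since $|e|$ divides $|c'|$, Euclid's lemma finds another entry with room for that factor.

\subsection{Following a whole path}
\label{sec:flatten}

\begin{lemma}[Flattening Lemma]
\label{lem:flatten}
For every path there is a path in normal form with the same endpoints and no greater cost.
\end{lemma}

Leading slices and trailing gathers are already in place, so we set them aside.
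Suppose that $n\ge2$ steps remain, that they end at size $L$, and that $h$ is the greatest common divisor of the sizes along them.
The principle from Section~\ref{sec:background} gives a normal form with at most $n$ \allToAll steps, each of cost $h$.
The proof is completed by checking that
\[
  \cost(\text{new path})\;\le\;(n-2)h+2L\;\le\;\cost(\text{old path}).
\]
The left inequality holds because a gather at least doubles the size, and the right one because a slice at least halves it.

\begin{example}
The size $h$ can lie below every size on the path.
For an array of length $6$ on $6$ devices, the path $(3)\to(6)\to(2)$ has cost $6$ and $h=1$.
It is flattened to $(3)\to(1)\to(2)$, of cost $2$.
\end{example}

Lemmas~\ref{lem:shape} and~\ref{lem:flatten} combine to give the main theorem of~\cite{rpvs}.

\begin{theorem}[Near Optimality]
\label{thm:main}
In the model of Section~\ref{sec:model}, let
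\[
  s\colon\asg{\phi}{\tau_1}\Rightarrow^*\asg{\phi}{\tau_2}
\]
be any sequence of collectives, for instance one of minimal cost.
Then there is a sequence $s'\colon\asg{\phi}{\tau_1}\Rightarrow^*\asg{\phi}{\tau_2}$ with
\[
  \cost(s')\le\cost(s)+\lsize(\tau_2)
\]
that consists of a normal form without permutations, followed by at most one \allPermute.
\end{theorem}

\section{Collectives on several axes}
\label{sec:multi}

The implementation in~\cite[Section~7]{rpvs} lets one collective act on a nonempty list of axes in place of the single axis $x$.
The product of their sizes replaces $k_x$, and costs are defined as before.
We take these \emph{multi-axes} rules in the form that the search in~\cite[Section~7.2]{rpvs} uses, where any factor can be transferred.
Thus an operation has at most one source and one target dimension, and the axes that it removes need not be adjacent in their list.

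\begin{theorem}[Near Optimality, Multi-axes Version]
\label{thm:multi}
Theorem~\ref{thm:main} remains true when both $s$ and $s'$ may use multi-axes collectives.
\end{theorem}

Slices are free and can be split into prime factors.
So the only new point is that a sub-tile can follow an \allToAll with a composite factor.
It does so by moving a divisor of that factor between the same two dimensions.

\section{Discussion}

The proof in~\cite{rpvs} obtains the counterpart of Lemma~\ref{lem:flatten} from a Peak Lemma and a Rising and Falling Edges Lemma.
Even after permutations have been factored out, these need four cases for a peak, three for a rising edge, and the dual cases for a falling edge.
Some cases split again according to whether two primes coincide.
One must then verify that no case increases the cost, and that the rewriting stops.

Here Lemma~\ref{lem:subtile} replaces all of these cases.
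It looks at one operation at a time, so there are no interactions between operations to classify.
The new path is in normal form by construction, and its cost is estimated once.

The guarantees are those of the original model.
Memory means tile size and excludes communication buffers, and cost ignores latency and network topology.
Flattening does not itself find a cheapest path.
That remains the task of the shortest path search in~\cite{rpvs}.

\section{Related work}

\paragraph{Redistribution by sequences of collectives}
The closest work is~\cite{rpvs}, and we know of no other proof of its theorem.
Besides the model and the statement, we take three ideas from it: axes of prime size, postponing all permutations to the end, and representing a type up to permutation by its tile shape.
That paper also observes that slicing along spare axes, which it calls \emph{over-partitioning}, can make \allToAll operations cheaper.
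Our construction can be read as a systematic use of this effect.
What we add is the sub-tile whose size is the greatest common divisor, together with the global comparison of costs.
The telescoping sums in that comparison are a standard device of amortized analysis~\cite{tarjan}.
The partitioners GSPMD~\cite{gspmd} and PartIR~\cite{partir} also implement redistribution with collectives.

\paragraph{Other models of redistribution}
COSTA~\cite{costa} reduces communication by relabeling the processes in the target layout of a matrix.
Zhuang et al.~\cite{zhuang} and Kandadi et al.~\cite{m2n} schedule transfers between different meshes.
Yang~\cite[Theorem~6.2]{yang} characterizes the optimal bandwidth time of a redistribution on a given network when only the holders and receivers of a block may copy it.
These works address different optimization problems, and we use none of their results.

\appendix

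\section{Proofs of the lemmas and theorems}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Let $\tau$ be a type of shape $c$.
Mixed-radix expansions are unique and no axis occurs twice.
Hence $\sem{\tau}$ maps $H$ onto the grid $\prod_i\{0,c_i,\dots,g_i-c_i\}$ and takes each value $N|c|/|g|$ times.
Since $g$ is fixed, this grid determines $c$.
Moreover, if $\sigma$ is a type over $H$ of the same shape, then matching up fibres gives a bijection $\rho$ of $H$ with
\begin{equation}
  \sem{\tau}=\sem{\sigma}\circ\rho.
  \label{eq:rho}
\end{equation}

(a) An \allPermute preserves the image of the base offset map, and hence the shape.
Every other transition changes the shape by a step of the same cost.
Delete the permutations.

(b) Start at $\asg{\phi}{\tau_1}$.
Suppose that we have reached $\asg{\psi}{\sigma}$, where $\sigma$ has shape $c$, and that the next step $c\to c'$ has factor $p$.
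If it is a \dynSlice, then $|g|$ divides $N|c|/p$.
So $p$ divides $N|c|/|g|$, and some unused axis has size $p$.
Otherwise the step multiplies an entry $c_i$ by $p$.
Then $p$ divides $g_i/c_i$, so some axis in the $i$th list has size $p$.
By~\eqref{eq:rho} we can write $\sem{\sigma^\circ}=\sem{\sigma}\circ\rho$, and the new bijection $\psi\circ\rho$ satisfies~\eqref{eq:relabel}.
In both cases the collective on the chosen axis leads to a type of shape $c'$.

We end at some $\asg{\psi}{\sigma}$ with $\ltype(\sigma)=\ltype(\tau_2)$.
Write $\sem{\tau_2}=\sem{\sigma}\circ\rho$ by~\eqref{eq:rho}.
The \allPermute with $\pi=\psi\circ\rho\circ\phi^{-1}$ leads to $\asg{\phi}{\tau_2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subtile}]
Suppose that $e\not\preceq c'$.
Since $e\preceq c$, the step divides an entry $c_j$ by a prime $p$, and $j$ is the only index with $e_j\nmid c'_j$.
From $e_j\mid pc'_j$ we get $p\mid e_j$.
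Dividing $e_j$ by $p$ turns $e$ into a shape $f\preceq c'$.

The integers $c'_i/f_i$ have product $p\cdot|c'|/|e|$, which is a multiple of $p$.
So $p$ divides $c'_i/f_i$ for some $i$.
Multiplying $f_i$ by $p$ turns $f$ into a shape $e'\preceq c'$.
It has the same size as $e$, so it is admissible.
Finally $i\ne j$, because $e'\ne e$.
Thus $e\to e'$ is an \allToAll step.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flatten}]
Leading \dynSlice steps and trailing \allGather steps can be removed, and put back afterwards around any normal form.
So let the path be $c^0\to\dots\to c^n$, where the first step is not a \dynSlice and the last is not an \allGather.
If $n\le1$, the path is in normal form.
Let $n\ge2$, and put $L_t=|c^t|$ and $h=\gcd(L_0,\dots,L_n)$.
Since $|g|$ divides every $NL_t$, it divides $Nh$.
Hence every sub-tile of $g$ whose size is a multiple of $h$ is admissible.

\emph{The new path.}
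Remove the prime factors of $L_0/h$ from the entries of $c^0$, one \dynSlice at a time.
This leads to a shape $e^0\preceq c^0$ of size $h$.
For $t=1,\dots,n$, Lemma~\ref{lem:subtile} leads from $e^{t-1}$ to a shape $e^t\preceq c^t$ of size $h$ by at most one \allToAll.
Finally, go from $e^n$ to $c^n$ by \allGather steps, one prime at a time.
All these shapes are admissible, and the path is in normal form.

\emph{Its cost.}
The \allToAll steps cost at most $nh$.
An \allGather from size $a$ to size $b\ge2a$ costs $b\le2(b-a)$.
So the gathers, which lead from size $h$ to size $L_n$, cost at most $2(L_n-h)$.
The total is at most $(n-2)h+2L_n$.

\emph{The old cost.}
The first step of the old path costs $L_1$, and step $t$ costs at least
\[
  L_t-L_{t-1}+\min(L_{t-1},L_t).
\]
Indeed, this quantity is always at most $L_t$, and for a \dynSlice it equals $2L_t-L_{t-1}\le0$.
Summing over $t=2,\dots,n$ and adding $L_1$, the old path costs at least
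\[
  L_n+\sum_{t=2}^{n}\min(L_{t-1},L_t)\;\ge\;(n-2)h+2L_n .
\]
Here every minimum is at least $h$, and the last one equals $L_n$ because the last step is not an \allGather.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:shape}(a) and Lemma~\ref{lem:flatten} give a path in normal form from $\ltype(\tau_1)$ to $\ltype(\tau_2)$ of cost at most $\cost(s)$.
Lemma~\ref{lem:shape}(b) turns it into $s'$, whose final \allPermute costs $\lsize(\tau_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Allow the factor of a step to be any integer $m\ge2$.
The proof of Lemma~\ref{lem:shape} carries over.
If $m$ divides the product of the prime sizes of some axes, then some of these axes have sizes with product $m$, and we act on those.

Split every \dynSlice on the given path into slices with prime factors.
This costs nothing.
The inserted shapes are admissible, since their sizes are multiples of the size of the admissible shape that the slice produces.

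Lemma~\ref{lem:subtile} now holds for every step $c\to c'$ on the path.
For a \dynSlice it has been proved, and for an \allGather we have $e\preceq c\preceq c'$.
For an \allToAll with $c'_j=c_j/m$ and $c'_i=mc_i$, put $d=e_j/\gcd(e_j,c'_j)$.
From $e_j\mid mc'_j$ we get $d\mid m$.
Hence $e_j/d$ divides $c'_j$ and $de_i$ divides $c'_i$.
So either $d=1$ and $e\preceq c'$, or an \allToAll with factor $d$ leads from $e$ to a sub-tile of $c'$ of the same size.

The cost estimates in the proof of Lemma~\ref{lem:flatten} use only that factors are at least $2$.
That proof and the proof of Theorem~\ref{thm:main} therefore apply unchanged.
\end{proof}

\end{document}
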